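# THE EXACT RANK-REGRET OF EVERY BANDIT INSTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population-relative feedback scores an arm by its probability of beating a uniformly chosen opponent, which is meaningful for arbitrary real rewards. RANK-UCB1 has expected rank-regret of order $T^{2/3}$ on a fixed instance, and a gap-dependent logarithmic bound is known for finite reward scales. We determine the optimal fixed-instance regret exactly. One anytime algorithm, RANK-EL, satisfies $\mathbb ER_T/\log T\to C(\nu)$ for every tuple $\nu$ of distributions on the real line, and no consistent policy has a smaller coefficient on any instance. Nothing is assumed about moments, supports, atoms, or uniqueness of the optimal arm. The coefficient is finite exactly when some optimal arm satisfies an explicit stability condition, as a unique optimal arm always does. Otherwise logarithmic regret is impossible, but every faster-growing rate is attainable. A second tuning has worst-case regret $\widetilde O(T^{2/3})$, improving on $\widetilde O(T^{7/9})$. It retains the exact coefficient on every instance where such a guarantee is compatible with logarithmic regret.

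## 1 INTRODUCTION

When rewards may have no mean, arms can still be compared through their ranks. Anonymous (2026) scores each arm by the probability that its reward is at least an independent draw from the uniform mixture of all arms. That paper's main theorem gives RANK-UCB1 expected rank-regret $\overline\Delta T^{2/3}+O(1)$ on each fixed instance, where $\overline\Delta$ is the average gap. The leading term is the cost of forced exploration, which is used to learn the mixture.

Some exploration of this kind is necessary. Let $U_m$ be uniform on $[m,m+1]$, and consider the three arms

$$\nu^\epsilon=\Big(U_3,\quad \tfrac12U_1+\tfrac12U_5,\quad \tfrac12U_0+(\tfrac14-\epsilon)U_2+(\tfrac14+\epsilon)U_4\Big).\tag{1}$$

Their scores are $\frac13(\frac74-\epsilon,\frac74,1+\epsilon)$. Arm 3 is plainly the worst, yet only its rewards reveal which of the other two is best. We ask: *exactly how much exploration does each instance require?*

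The answer is a coefficient $C(\nu)$ of $\log T$, given by an information program. There are two obstacles to attaining it. First, the learner must test against all distributions on the real line, under a constraint that couples every arm. We prove a continuity property of relative entropy that is uniform over all distributions. It allows a small pilot sample to plan a test with the sharp threshold. Second, a tie between optimal arms may hinge on a suboptimal arm, as it does in $\nu^0$. We identify precisely which ties rule out logarithmic regret.

RANK-EL combines this test with a vanishing tolerance for ties. With a slowly vanishing tolerance it attains $C(\nu)$ on every instance (Theorem 6.3). With a polynomial tolerance it also improves the uniform guarantee of RANK-UCB1 (Theorem 6.4), at a price that is unavoidable (Theorem 6.5).

Under first-order stochastic dominance, $C(\nu)\le3\sum_{j:\Delta_j>0}1/\Delta_j$. Learning the mixture then costs no more, in order, than the classical bound for a learner that is given it.

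## 2 RELATED WORK

The model and objective are those of Anonymous (2026). Besides the $T^{2/3}$ theorem, that paper proves a uniform $\widetilde O(T^{7/9})$ bound. Its variant without forced exploration has logarithmic regret almost surely, but the general bound in expectation is only $T/(\log T)^\zeta$. The closest other work is Xu et al. (2019), who study the Borda score on a finite ordered scale, with half credit for ties. For a unique winner, their Borda-UCB has regret $O(\Delta_{\min}^{-2}\sum_j\Delta_j\log T)$. They show that order $\Delta_{\min}^{-2}\log T$ is necessary on a three-arm example, on which (1) is modeled. These bounds do not identify the optimal regret of a given instance. Yang & Zhang (2026) study a similar coupling for best-arm identification in exponential families.

Exact logarithmic coefficients go back to Lai & Robbins (1985) and, for structured problems, Graves & Lai (1997). With a unique optimal arm, $C(\nu)$ is the Graves–Lai program of our model. The general attainability results of Dong & Ma (2022) and Wagenmaker & Foster (2023) impose density or covering conditions that fail for the class of all distributions. Ramdas (2026) characterizes attainability for mean rewards in product models and shows that it can fail. In that setting an arm's value depends only on its own law.

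Several of our tools have precedents. The sequence of pilot, test, and fallback follows Lattimore & Szepesvári (2017) and Dong & Ma (2022). Summing successive allocations is the cumulative tracking of Garivier & Kaufmann (2016). Minimizing over correct answers, and keeping to one of them, comes from Degenne & Koolen (2019). Smoothed empirical divergences were used for testing by Zeitouni & Gutman (1991), and Yang & Chen (2017) proved continuity of the divergence to a Lévy ball. Lemma 4.1 is a quantitative, distribution-free counterpart in Kolmogorov distance. Theorem 6.5(b) uses the revealing-action argument of Cesa-Bianchi et al. (2006).

## 3 SETUP AND OBJECTIVE

An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ arbitrary Borel probability laws on $\mathbb R$. The arms have independent i.i.d. reward streams. Each round reveals one reward of the chosen arm, and $N_j(T)$ is the number of pulls of arm $j$ in $T$ rounds.

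**Scores and regret.** For independent $R_i\sim\nu_i$ and $R_j'\sim\nu_j$, put

$$p_{ij}=\mathbb P(R_i\ge R_j'),\qquad \mu_i=\frac1K\sum_jp_{ij},\qquad \Delta_i=\max_k\mu_k-\mu_i,\qquad R_T=\sum_j\Delta_jN_j(T).$$

We write $\mu_i(\lambda)$ and $\Delta_i(\lambda)$ for the same quantities in another instance $\lambda$. Let $A^\star$ be the set of optimal arms of $\nu$, and $S$ its complement. If $S$ is empty then $R_T=0$, so statements about a fixed instance assume $S\ne\emptyset$. Set $\Delta_{\min}=\min_{j\in S}\Delta_j$ and $\overline\Delta=K^{-1}\sum_j\Delta_j$.

Let $d(P,Q)$ be the supremum distance between the CDFs of $P$ and $Q$, and let $d(\nu,\lambda)=\max_jd(\nu_j,\lambda_j)$. Define $h_{ki}(x)=\nu_k([x,\infty))-\nu_i([x,\infty))$. Conditioning on one reward at a time gives

$$\mu_k-\mu_i=\frac1K\sum_j\int h_{ki}\,d\nu_j\le d(\nu_k,\nu_i),\qquad |\mu_i(\nu)-\mu_i(\lambda)|\le2d(\nu,\lambda).\tag{2}$$

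In particular, score differences and gaps are 4-Lipschitz in $d$.

**Stable arms.** For $i\in A\subseteq[K]$, define

$$\begin{aligned}u_i(\nu,A)&=\sup\{\mu_k(\lambda)-\mu_i(\lambda):k\in A\setminus\{i\},\ \lambda_j=\nu_j\text{ for }j\in A\}\\&=\max_{k\in A\setminus\{i\}}\frac1K\Big[\sum_{j\in A}\int h_{ki}\,d\nu_j+(K-|A|)\sup_xh_{ki}(x)\Big],\end{aligned}\tag{3}$$

with value $-\infty$ if $A=\{i\}$. This quantity depends only on the laws in $A$ and is 4-Lipschitz in them. An optimal arm $i$ is *stable* if $u_i(\nu,A^\star)\le0$. That is, no change to the suboptimal arms lets another optimal arm overtake it.

An instance is *regular* if all its optimal arms have the same law. This includes every instance with a unique optimal arm. In a regular instance, all optimal arms are stable.

**Consistency.** A policy, which may randomize and depend on $T$, is *consistent* if $\mathbb ER_T=o(T^a)$ for every $a>0$ on every regular instance. The usual definition requires this on all instances, so our lower bounds also hold under that definition.

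**The information program.** For $i\in A^\star$, let $\mathrm{Alt}_i$ be the set of instances $\lambda$ that agree with $\nu$ on $A^\star$ and have $\Delta_i(\lambda)>0$. With $\inf\emptyset=\infty$ and $0\cdot\infty=0$, set

$$\begin{aligned}C_i(\nu)&=\inf\Big\{\sum_{j\in S}\Delta_jw_j:\ w\in[0,\infty)^S,\ \ \sum_{j\in S}w_j\mathrm{KL}(\nu_j,\lambda_j)\ge1\ \ \forall\lambda\in\mathrm{Alt}_i\Big\},\\ C(\nu)&=\min_{i\in A^\star}C_i(\nu).\end{aligned}\tag{4}$$

## 4 EMPIRICAL LIKELIHOOD FOR RANK SCORES

### 4.1 A joint statistic

For $i\in A$, weights $w\in[0,\infty)^K$, and slack $\sigma>0$, define

$$J_{i,A}(w,\nu,\sigma)=\inf\Big\{\sum_jw_j\mathrm{KL}(\nu_j,\lambda_j):\ \max_{k\notin A}\mu_k(\lambda)>\mu_i(\lambda)-\sigma\Big\}.\tag{5}$$

Evaluated at sample counts and empirical laws, this is an empirical likelihood statistic (Owen, 1988). It measures the evidence that no arm outside $A$ beats $i$.

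The function $J$ is nondecreasing and superadditive in $w$, and nonincreasing in $\sigma$. The constraint in (5) is open in $d$. Mixing a little of $\nu$ into $\lambda$ therefore preserves it, while making all divergences finite and increasing none. Hence $J$ is an infimum of continuous linear functions of $w$, and is upper semicontinuous in $w$.

### 4.2 Stability under estimation error

An empirical law may be singular with respect to the true law, so a plan made for one need not obviously work for the other. The next lemma transfers plans by moving the alternative slightly.

**Lemma 4.1 (Transfer).** *There is an absolute constant $r_0>0$ with the following property. If $0<r\le r_0$ and $d(P,P')\le r^{13}$, then for every law $Q$ there is a law $Q'$ with*

$$d(Q,Q')\le r,\qquad \mathrm{KL}(P',Q')\le\mathrm{KL}(P,Q).$$

*Consequently, $d(\nu,\nu')\le r^{13}$ implies*

$$J_{i,A}(w,\nu,\sigma)\ge J_{i,A}(w,\nu',\sigma+4r).\tag{6}$$

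## 5 ALGORITHM: RANK-EL

The algorithm runs in epochs $\ell=1,2,\dots$. Its only parameter is a nonincreasing sequence of tolerances $\tau_\ell\to0$ with $e^{-\ell/3}\le\tau_\ell\le1$. Define

$$r_\ell=\frac1{\log(\ell+2)},\qquad \beta_\ell=\ell+2\log\ell+\frac{3K}{r_\ell}\log(4\ell^2),$$

$$b_{\ell,m}=\sqrt{\frac{2\ell+\log(4Km^2)}{2m}},\qquad H_\ell=\min\{m:6b_{\ell,m}\le\tau_\ell\}.$$

The radius $b_{\ell,m}$ decreases in $m$. The count $H_\ell$ is nondecreasing in $\ell$ and is at most an absolute constant times $(\ell+\log K)/\tau_\ell^2$.

To *read $m$ rewards* of arm $j$ means to pull it until at least $m$ of its rewards are stored, and to form the empirical law $\widehat\nu_{j,m}$ of the first $m$. Stored rewards are reused in later epochs. We write $\widehat\nu^{\,n}=(\widehat\nu_{j,n_j})_j$, where a scalar $n$ means equal counts.

**Algorithm 1** RANK-EL, epoch $\ell$

1. **Plan.** Read $\lceil\sqrt\ell\rceil$ rewards of each arm, giving the pilot instance $\pi^\ell$. Let $A=\{j:\Delta_j(\pi^\ell)\le r_\ell\}$. The *candidate* is the smallest $i\in A$ with $u_i(\pi^\ell,A)\le r_\ell$. Choose $w(\ell)\in[0,1/r_\ell]^K$ to minimize $\sum_j\Delta_j(\pi^\ell)w_j$ subject to
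$$J_{i,A}(w,\pi^\ell,8r_\ell)\ge1+r_\ell.\tag{7}$$
If there is no candidate or no feasible point, set $w(\ell)=0$.
2. **Test.** Read $n_j(\ell)=\lceil\sqrt\ell+\sum_{s\le\ell}w_j(s)\rceil$ rewards of each arm $j$. If there is a candidate and
$$J_{i,A}\big(n(\ell),\widehat\nu^{\,n(\ell)},4r_\ell\big)\ge\beta_\ell,\tag{8}$$
call RESOLVE$(i,A)$. On success, go to Step 5.
3. **Retry** (only if $H_\ell>\ell^2$). Read $\ell^2$ rewards of each arm. Let $i$ maximize the empirical score, and let $A$ be the set of arms with empirical gap at most $4b_{\ell,\ell^2}$. Call RESOLVE$(i,A)$. On success, go to Step 5.
4. **Fall back.** Read $H_\ell$ rewards of each arm, and let $i$ maximize the empirical score.
5. **Exploit.** Pull $i_\ell=i$ for $\lceil e^\ell\rceil$ rounds and discard these rewards.

**RESOLVE$(i,A)$.** For $m=1,2,\dots$, read $m$ rewards of each arm in $A$.

- If $u_i(\widehat\nu^{\,m},A)+4b_{\ell,m}\le\tau_\ell$, return success.
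- Otherwise, if $m\ge\ell^2$ and $d(\widehat\nu_{j,m},\widehat\nu_{k,m})>2b_{\ell,m}$ for some $j,k\in A$, return failure.

The minimum in Step 1 exists by upper semicontinuity. Scores, divergences, and $d$ are invariant under increasing bijections of $\mathbb R$. All decisions can thus be made from the ordering of the stored rewards, which also settles measurability. Since Step 5 discards its rewards, we may regard them as coming from separate streams. The stored rewards are then prefixes of independent i.i.d. streams.

## 6 ANALYSIS OF RANK-EL

We describe the coefficient, prove that it is necessary, and then show that it is attained. Proofs are in Appendices A and B. Throughout, $L=\lfloor\log T\rfloor+1$.

### 6.1 When the coefficient is finite

**Proposition 6.1 (Stability criterion).** *For an optimal arm $i$, the following are equivalent:*

1. *$C_i(\nu)<\infty$.*
2. *Arm $i$ is stable.*
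3. *For all $k\in A^\star$ and $j\in S$, $h_{ki}(R_j)=\sup_xh_{ki}(x)$ almost surely.*

*All stable arms have the same law and satisfy $C_i(\nu)=C(\nu)$. If a stable arm exists, then*

$$0<C(\nu)\le\sum_{j\in S}\frac1{\Delta_j}+\frac{\overline\Delta}{\Delta_{\min}^2}.\tag{9}$$

Both possibilities occur at ties. The instance $\nu^0$ in (1) has no stable arm. In $(\frac13U_0+\frac23U_3,\ U_2,\ U_1)$, arms 1 and 2 are optimal and only arm 1 is stable.

### 6.2 A lower bound on every instance

**Theorem 6.2.** *For every consistent policy, every instance $\nu$, and every $0<c<C(\nu)$, we have $\mathbb P(R_T\le c\log T)\to0$. In particular, $\liminf_T\mathbb ER_T/\log T\ge C(\nu)$.*

### 6.3 The main fixed-instance guarantee

**Theorem 6.3 (Exact expected rank-regret).** *Suppose $\tau_\ell\ge\ell^{-1/3}$ for all large $\ell$. On every instance, RANK-EL satisfies*

$$\lim_{T\to\infty}\frac{\mathbb ER_T}{\log T}=C(\nu).\tag{10}$$

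*When $C(\nu)=\infty$, it still satisfies $\mathbb ER_T=O(\tau_L^{-2}\log T)$.*

For example, $\tau_\ell=(\log(\ell+2))^{-1/2}$ gives regret $(C(\nu)+o(1))\log T$ whenever a stable arm exists, and $O(\log T\log\log T)$ otherwise. This replaces the $T^{2/3}$ rate of Anonymous (2026, Theorem 6.3) on the same class of instances. Since $\tau_\ell$ may vanish arbitrarily slowly, $\log\log T$ can be replaced by any prescribed function tending to infinity. By Theorem 6.2, it cannot be replaced by a constant.

### 6.4 A uniform guarantee and its price

**Theorem 6.4 (Uniform finite-horizon rank-regret).** *Let $\tau_\ell=e^{-a\ell}$ with $0<a\le1/3$. There is a constant $c_a$, depending only on $a$, such that for all $T\ge2$,*

$$\sup_\nu\mathbb E_\nu R_T\le c_a\big(T^{1-a}+KT^{2a}\log(KT)\big).\tag{11}$$

*The limit (10) holds on every regular instance. On every other fixed instance, $\mathbb ER_T=O(T^{2a}\log T)$.*

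For fixed $K$, taking $a=1/3$ gives worst-case regret $\widetilde O(T^{2/3})$. Taking $a=1/4$ improves both exponents of RANK-UCB1 at once: the uniform rate is $T^{3/4}$ and the fixed-instance rate is at most $\sqrt T\log T$.

**Theorem 6.5 (The price of uniformity).**

*(a) Suppose a consistent policy has worst-case regret $O(T^{1-a})$ for some $a\in(0,1)$. Then $\mathbb ER_T/\log T\to\infty$ on every instance that is not regular.*

*(b) Let $K=3$. If any policy has worst-case regret at most $B$ at horizon $T$, where $0<B\le T/192$, then $\mathbb E_{\nu^0}R_T\ge(T/(384B))^2$.*

By (a), the class of instances with logarithmic regret in Theorem 6.4 cannot be enlarged. By (b), its pair of exponents $(1-a,2a)$ is optimal, and no worst-case exponent below $2/3$ is possible.

### 6.5 Stochastic ordering

**Proposition 6.6.** *If one arm first-order stochastically dominates all the others, then $\nu$ is regular and $C(\nu)\le3\sum_{j\in S}1/\Delta_j$.*

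RANK-EL achieves this without being told of the ordering. For comparison, the UCB1 bound with the mixture known has coefficient $8\sum_{j\in S}1/\Delta_j$ (Auer et al., 2002).

## 7 DISCUSSION AND CONCLUSION

The optimal coefficient of $\log T$ is now determined for every instance, with and without a polynomial worst-case requirement. Polynomial forced exploration is never needed on a fixed instance. It becomes necessary only when a uniform guarantee must hold near a tie such as $\nu^0$.

Under the tuning of Theorem 6.3, RANK-EL stores $O(\log^2T)$ rewards for fixed $K$ and solves $O(\log T)$ optimization problems. These problems are nonconvex, and we make no claim about their running time. Our estimates also give only very slow convergence in (10). Efficient implementations and sharp lower-order terms remain open.

## A DETAILED PROOFS

We use convexity, data processing, and the chain rule for KL, together with three standard inequalities.

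- Pinsker's inequality: $\mathrm{KL}\ge2\,\mathrm{TV}^2\ge2d^2$.
- The DKW inequality: $\mathbb P(d(\widehat\nu_{j,m},\nu_j)>x)\le2e^{-2mx^2}$ (Massart, 1990).
- The type bound: $m$ independent draws from a finite distribution $q$ have a given empirical distribution $p$ with probability at most $e^{-m\mathrm{KL}(p,q)}$ (Cover & Thomas, 2006, Chapter 11).

Comparing densities also gives, for all laws $P,Q,Q'$,

$$\mathrm{KL}\big(P,(1-\theta)Q+\theta Q'\big)\le\mathrm{KL}(P,Q)-\log(1-\theta).\tag{12}$$

### A.1 Two constructions

**Lemma A.1 (Promotion).** *Fix an instance $\lambda$, an arm $k$, and $\theta\in(0,1)$. Obtain $\lambda'$ by replacing $\lambda_k$ with $(1-\theta)\lambda_k+\theta\delta_x$. For all large $x$ and all $i\ne k$,*

$$\mu_k(\lambda')-\mu_i(\lambda')\ge(1-\theta)\big(\mu_k(\lambda)-\mu_i(\lambda)\big)+\frac{\theta^2}{2K}.$$

*Proof.* Let $p$ and $p'$ denote the pairwise probabilities in $\lambda$ and $\lambda'$. For $i,j\ne k$ we have $p'_{ij}=p_{ij}$ and, as $x\to\infty$,

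$$p'_{kj}\to(1-\theta)p_{kj}+\theta,\qquad p'_{kk}\to(1-\theta)^2p_{kk}+\theta,\qquad p'_{ik}\to(1-\theta)p_{ik}.$$

Thus $\sum_j(p'_{kj}-p'_{ij})$ tends to

$$(1-\theta)\sum_j(p_{kj}-p_{ij})+\theta\sum_{j\ne k}(1-p_{ij})+\big[\theta-\theta(1-\theta)p_{kk}\big].$$

The second term is nonnegative and the bracket is at least $\theta^2$. Divide by $K$. □

**Lemma A.2 (Partition).** *For every law $Q$ and $r\in(0,1)$, there is a partition of $\mathbb R$ into at most $3/r$ intervals with the following property. Let $P$ be any law, let $p,q$ be the vectors of cell masses of $P,Q$, and let $z$ be any probability vector on the cells. Then some law $Q'$ satisfies*

$$\mathrm{KL}(P,Q')=\mathrm{KL}(p,z),\qquad d(Q,Q')\le r+\mathrm{TV}(q,z).$$

*Proof.* Take the quantiles $\inf\{x:Q((-\infty,x])\ge kr\}$ for integers $k\ge1$ with $kr<1$. The cells are these points and the open intervals they delimit. There are at most $2/r+1\le3/r$ cells, and each open cell has $Q$-mass at most $r$.

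Give $Q'$ the cell masses $z$. Within a cell, use the conditional law of $P$ if the cell has positive $P$-mass, and any law otherwise. This gives the identity for KL. At each quantile, the CDFs of $Q$ and $Q'$ differ by at most $\mathrm{TV}(q,z)$, as do their left limits. By monotonicity, the difference inside an open cell is larger by at most $r$. □

### A.2 Proof of Lemma 4.1

Put $s=r/3$, $\gamma=r^{13}$, and $D=\mathrm{KL}(P,Q)$. If $D=\infty$, take $Q'=Q$. If $d(P,Q)\le s$, take $Q'=P'$, which is within $s+\gamma\le r$ of $Q$ for small $r$. In the remaining case, Pinsker's inequality gives $D\ge2s^2$.

Apply Lemma A.2 to $(Q,s)$, obtaining $m\le3/s$ cells. Let $p,p',q$ be the cell masses of $P,P',Q$. Cells are intervals, so $|p_c-p'_c|\le2\gamma$. Set

$$y_c=(1-s^3/2)\,q_c+\frac{s^3}{2m}\ge\frac{s^4}6.$$

Data processing and (12) give $\mathrm{KL}(p,y)\le D+s^3$. For $x\in(0,1]$ we have $|\log(x/y_c)|\le\log(1/(xy_c))\le(xy_c)^{-1/2}$. Hence

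$$\mathrm{KL}(p',y)-\mathrm{KL}(p,y)=\sum_c\int_{p_c}^{p'_c}\log\frac x{y_c}\,dx\le\frac3s\cdot2\sqrt{2\gamma}\cdot\frac{\sqrt6}{s^2}\le\frac{21\sqrt\gamma}{s^3}.$$

The right side is at most $s^3$ once $r$ is below an absolute constant.

Now let $z=(1-s)y+sp'$. By convexity and $D\ge2s^2$,

$$\mathrm{KL}(p',z)\le(1-s)(D+2s^3)\le D.$$

Also $\mathrm{TV}(q,z)\le s+s^3/2\le2s$. Lemma A.2, used with $P'$ and $z$, supplies the required $Q'$.

For (6), apply this construction to each coordinate of an alternative $\lambda$ in (5). Score differences change by at most $4r$, and no divergence increases. □

### A.3 Proof of Proposition 6.1

For $i,k\in A^\star$, (2) gives $\sum_j\int h_{ki}\,d\nu_j=0$. So the bracket in (3), with $A=A^\star$, equals

$$\sum_{j\in S}\Big(\sup_x h_{ki}(x)-\int h_{ki}\,d\nu_j\Big).$$

This proves the equivalence of statements 2 and 3. If $i$ and $k$ are both stable, then $h_{ki}(R_j)$ almost surely equals both the supremum and the infimum of $h_{ki}$. Hence $h_{ki}$ is constant. It vanishes at infinity, so $\nu_i=\nu_k$ and $\mathrm{Alt}_i=\mathrm{Alt}_k$.

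**An unstable arm has infinite cost.** If $i$ is not stable, some $\lambda$ agreeing with $\nu$ on $A^\star$ has $\mu_k(\lambda)>\mu_i(\lambda)$ for some $k\in A^\star$. This score difference is affine in the laws of the arms in $S$, and it is zero at $\nu$. Therefore $(1-\theta)\nu+\theta\lambda\in\mathrm{Alt}_i$ for all $\theta\in(0,1)$. By (12), its divergences from $\nu$ vanish as $\theta\to0$. No $w$ is feasible in (4).

**A stable arm has finite cost.** Let $i$ be stable, and take $w_j=\Delta_j^{-2}+\kappa/K$ for $j\in S$, with $\kappa>0$ chosen below. Fix $\lambda\in\mathrm{Alt}_i$. By stability, some $k\in S$ has $\mu_k(\lambda)>\mu_i(\lambda)$.

Let $G,G'$ be the uniform mixtures of $\nu,\lambda$, and put $y=d(\nu_k,\lambda_k)/\Delta_k$. Since $\lambda_i=\nu_i$, we have $0>\mu_i(\lambda)-\mu_k(\lambda)\ge\int h_{ik}\,dG'-d(\nu_k,\lambda_k)$. Thus

$$\int h_{ik}\,dG=\Delta_k,\qquad\int h_{ik}\,dG'<y\Delta_k.\tag{13}$$

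Pinsker's inequality and joint convexity give

$$\sum_{j\in S}w_j\mathrm{KL}(\nu_j,\lambda_j)\ge2y^2+\kappa\,\mathrm{KL}(G,G').\tag{14}$$

If $y\ge1$, this is at least one. Suppose $y<1$. Every increment of $h_{ik}$ is a difference of two probabilities, so $h_{ik}$ has oscillation at most one. Then (13) yields $\mathrm{TV}(G,G')\ge(1-y)\Delta_k$. With $\kappa=\Delta_{\min}^{-2}$, the right side of (14) is at least $2y^2+2(1-y)^2\ge1$. So $w$ is feasible, and its cost is the upper bound in (9).

Finally, promote one arm $k\in S$ with $\theta$ close to one. The result lies in $\mathrm{Alt}_i$ and differs from $\nu$ only at $k$, with finite divergence. This bounds $w_k$ away from zero in (4), so $C(\nu)>0$. □

### A.4 Proof of Theorem 6.2

We prove a more general claim, which is used again for Theorem 6.5. For a consistent policy, $i\in A^\star$, $q\in(0,1]$, and $0<c<qC_i(\nu)$,

$$\mathbb P_\nu\big(N_i(T)\ge T^q/K,\ R_T\le c\log T\big)\to0.\tag{15}$$

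On $\{R_T\le c\log T\}$, the most pulled arm is optimal for large $T$. The theorem therefore follows from $q=1$ and a union bound over $i\in A^\star$.

**Choosing regular alternatives.** The set $W=\{w\in[0,\infty)^S:\sum_j\Delta_jw_j\le c\}$ is compact. For $w\in W$, the vector $w/q$ is infeasible in (4). Hence some $\lambda\in\mathrm{Alt}_i$ has $\sum_{j\in S}w_j\mathrm{KL}(\nu_j,\lambda_j)<q$.

By (2) and (12), both properties survive if we mix any law into an arm of $S$ with sufficiently small weight. We make three such modifications.

1. Mix $\nu_j$ into each $\lambda_j$, making all divergences finite.
2. Suppose $k,k'\in A^\star$ have different laws but equal scores in $\lambda$. Fix $j\in S$. Since $h_{kk'}$ is not constant, some $x$ has $h_{kk'}(x)\ne\int h_{kk'}\,d\lambda_j$. Mixing $\delta_x$ into $\lambda_j$ separates the two scores. Repeat for all such pairs, with weights small enough to preserve existing separations.
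3. If an arm of $S$ is now optimal, promote it to be uniquely optimal by Lemma A.1.

The resulting $\lambda$ is regular. Choose $v_j>w_j$ and $q'$ with $\sum_{j\in S}v_j\mathrm{KL}(\nu_j,\lambda_j)<q'<q$.

**Changing measure.** Finitely many of the open boxes $\{w':w'_j<v_j\ \forall j\}$ cover $W$. On $\{R_T\le c\log T\}$, the vector $(N_j(T)/\log T)_{j\in S}$ lies in $W$. It thus suffices to show, for each box, that the event

$$E=\{N_i(T)\ge T^q/K,\ \ N_j(T)<v_j\log T\ \ \forall j\in S\}$$

has vanishing probability.

Let $\Lambda$ be the log-likelihood ratio of the history under $\nu$ against $\lambda$. It is a sum over $j\in S$ of random walks with integrable increments of mean $\mathrm{KL}(\nu_j,\lambda_j)$, evaluated at times $N_j(T)$. By the strong law, the maximum of the $j$th walk over $v_j\log T$ steps is $(v_j\mathrm{KL}(\nu_j,\lambda_j)+o(1))\log T$ almost surely. So $\mathbb P_\nu(E,\Lambda>q'\log T)\to0$. Change of measure and Markov's inequality give

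$$\mathbb P_\nu(E,\Lambda\le q'\log T)\le T^{q'}\mathbb P_\lambda(E)\le\frac{KT^{q'-q}\,\mathbb E_\lambda R_T}{\Delta_i(\lambda)}.$$

This tends to zero by consistency at $\lambda$, proving (15). □

### A.5 Validity of every epoch

**Sample counts.** RESOLVE stops by $m=\max\{H_\ell,\ell^2\}$. Indeed, if the failure condition does not hold at this $m$, the empirical laws in $A$ are within $2b_{\ell,m}$ of each other. Then $u_i(\widehat\nu^{\,m},A)\le2b_{\ell,m}$ by (2), and the success condition holds. Also $n_j(\ell)\le\lceil\sqrt\ell+\ell\log(\ell+2)\rceil\le3\ell^2$. Thus epoch $\ell$ reads at most $\max\{H_\ell,3\ell^2\}$ rewards of any arm.

**The confidence event.** For each $j$, take the partition of Lemma A.2 for $(\nu_j,r_\ell)$. Let $q_j$ and $\widehat q_{j,m}$ be the cell masses of $\nu_j$ and $\widehat\nu_{j,m}$. Define $\mathcal V_\ell$ as the event that

$$d(\widehat\nu_{j,m},\nu_j)\le b_{\ell,m}\ \ \forall j,m,\qquad\sum_jn_j\mathrm{KL}(\widehat q_{j,n_j},q_j)<\beta_\ell\ \ \forall n\in[3\ell^2]^K.$$

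By DKW, the first condition fails with probability at most $e^{-2\ell}$. For the second, there are at most $(4\ell^2)^{3K/r_\ell}$ arrays of cell counts, and each array determines $n$. By the type bound, each violating array occurs with probability at most $e^{-\beta_\ell}$. Hence

$$\mathbb P(\mathcal V_\ell^c)\le2e^{-\ell}\ell^{-2}.\tag{16}$$

**Lemma A.3.** *On $\mathcal V_\ell$, the set $A$ contains an optimal arm in every call to RESOLVE, and $\Delta_{i_\ell}\le\tau_\ell$.*

*Proof.* We first show that each call RESOLVE$(i,A)$ has $\mu_k\le\mu_i$ for all $k\notin A$. In Step 3 this follows from (2).

For Step 2, use Lemma A.2 with $P=\widehat\nu_{j,n_j(\ell)}$ and $z=q_j$. It gives an instance $\lambda$ with $d(\lambda,\nu)\le r_\ell$ and

$$\sum_jn_j(\ell)\,\mathrm{KL}(\widehat\nu_{j,n_j(\ell)},\lambda_j)<\beta_\ell.$$

If some $k\notin A$ had $\mu_k>\mu_i$, then $\mu_k(\lambda)>\mu_i(\lambda)-4r_\ell$, contradicting (8).

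So $A$ contains an optimal arm. If the call succeeds, then $u_i(\nu,A)\le\tau_\ell$, and therefore $\Delta_i\le\tau_\ell$. In Step 4, $\Delta_i\le4b_{\ell,H_\ell}\le\tau_\ell$. □

### A.6 The cost of planned exploration

Fix $\nu$, and write $\langle\Delta,w\rangle=\sum_j\Delta_jw_j$. Below, "large $\ell$" means beyond a deterministic threshold that may depend on $\nu$ and the tolerances. We first show that a small slack hardly changes the program.

**Lemma A.4.** *If $i$ is stable and $\eta>0$, there are $v\in[0,\infty)^K$ and $\sigma>0$ such that $\langle\Delta,v\rangle\le C(\nu)+\eta$ and $J_{i,A^\star}(v,\nu,\sigma)>1$.*

*Proof.* Slightly scaling up a nearly optimal point of (4) gives $(v_j)_{j\in S}$ of cost at most $C(\nu)+\eta$, and $\xi\in(0,1)$, such that

$$\sum_{j\in S}v_j\mathrm{KL}(\nu_j,\lambda_j)\ge1+2\xi\qquad\text{for all }\lambda\in\mathrm{Alt}_i.$$

Choose $\theta\in(0,1)$ with $-\log(1-\theta)\max_{j\in S}v_j\le\xi$. Set $\sigma=\theta^2/(10K)$, and $v_j=\sigma^{-2}$ for $j\in A^\star$.

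Let $\lambda$ satisfy $\mu_k(\lambda)>\mu_i(\lambda)-\sigma$ for some $k\in S$. We show that $\sum_jv_j\mathrm{KL}(\nu_j,\lambda_j)\ge1+\xi$, and may assume this sum is at most 2. Pinsker's inequality then gives $d(\nu_j,\lambda_j)\le\sigma$ for $j\in A^\star$. Reset these coordinates to $\nu_j$. Afterwards $\mu_k-\mu_i>-5\sigma=-\theta^2/(2K)$, so promoting $k$ with weight $\theta$ produces a member of $\mathrm{Alt}_i$. By (12), the promotion adds at most $\xi$ to the weighted divergence over $S$. That divergence was therefore at least $1+\xi$ beforehand. □

Define the event

$$\mathcal G_\ell=\{d(\widehat\nu_{j,m},\nu_j)\le r_\ell^{13}/2\ \text{ for all }j\text{ and all }m\ge\ell^{1/4}\}.$$

By DKW, $\mathbb P(\mathcal G_\ell^c)\le2K\sum_{m\ge\ell^{1/4}}e^{-mr_\ell^{26}/2}$, which is $O(\ell^{-p})$ for every $p$.

**Lemma A.5.** *For large $\ell$, the following hold on $\mathcal G_\ell$.*

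*(a) Step 1 selects $A=A^\star$. Its candidate is the smallest stable arm, and there is no candidate if no arm is stable.*

*(b) If a stable arm exists, then (8) holds and $\langle\Delta,w(\ell)\rangle\le C(\nu)+o(1)$, with a deterministic $o(1)$.*

*Proof.* Consider all epochs $s$ with $\sqrt\ell\le s\le\ell$. Their pilots have at least $\ell^{1/4}$ rewards per arm, so $d(\pi^s,\nu)\le r_\ell^{13}/2$. Gaps and the quantities $u_i$ are thus estimated within $2r_\ell^{13}\le r_s$. Moreover $r_s\to0$ uniformly over this range of $s$. For large $\ell$, comparison with $r_s$ therefore separates the positive true values from the nonpositive ones. This proves (a) for all these epochs simultaneously.

Now let $i$ be their common candidate, and write $J=J_{i,A^\star}$. Fix $\eta>0$ and take $v,\sigma$ from Lemma A.4. For large $\ell$, we have $v\in[0,1/r_s]^K$, and (6) gives

$$J(v,\pi^s,8r_s)\ge J(v,\nu,12r_s)\ge J(v,\nu,\sigma)\ge1+r_s.$$

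So $v$ is feasible in each epoch $s$, and $w(s)$ satisfies (7). At $s=\ell$, the true and estimated costs of any point of $[0,1/r_\ell]^K$ differ by at most $2Kr_\ell^{12}$. Optimality of $w(\ell)$ yields

$$\langle\Delta,w(\ell)\rangle\le C(\nu)+\eta+4Kr_\ell^{12}.$$

As $\eta$ is arbitrary, the cost bound follows.

Finally, $d(\widehat\nu^{\,n(\ell)},\pi^s)\le r_\ell^{13}$ and $r_\ell\le r_s$. By (6) and (7),

$$J\big(w(s),\widehat\nu^{\,n(\ell)},4r_\ell\big)\ge J\big(w(s),\pi^s,8r_s\big)\ge1+r_\ell.$$

By monotonicity and superadditivity, the left side of (8) is at least $(\ell-\sqrt\ell)(1+r_\ell)$. For large $\ell$ this exceeds $\beta_\ell=\ell+O(K\log^2\ell)$. □

### A.7 Proof of Theorems 6.3 and 6.4

Since $e^L>T$, at most $L$ epochs begin by round $T$.

**The uniform bound.** The sample counts of Section A.5, Lemma A.3, and (16) give, on every instance,

$$\mathbb ER_T\le K(H_L+3L^2)+\sum_{\ell\le L}\lceil e^\ell\rceil\big(\tau_\ell+2e^{-\ell}\ell^{-2}\big).$$

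Substituting $\tau_\ell=e^{-a\ell}$ proves (11).

**A fixed-instance decomposition.** Once $\tau_\ell<\Delta_{\min}$, Step 5 incurs regret only on $\mathcal V_\ell^c$. By (16), its expected regret summed over all epochs is finite. Hence $\mathbb ER_T\le K(H_L+3L^2)+O(1)$, which proves the $O(T^{2a}\log T)$ bound in Theorem 6.4.

Let $Y_\ell$ be the longest prefix of a suboptimal arm read in epoch $\ell$ by RESOLVE or by Steps 3 and 4, with $Y_\ell=0$ if none is read. Since stored rewards are reused and $n_j(\ell)$ is nondecreasing,

$$\mathbb ER_T\le\sum_{\ell\le L}\mathbb E\langle\Delta,w(\ell)\rangle+K\,\mathbb E\max_{\ell\le L}Y_\ell+K\sqrt L+O(1).\tag{17}$$

We always have $\langle\Delta,w(\ell)\rangle\le K/r_\ell$. By Lemma A.5, the first sum in (17) is therefore at most $(C(\nu)+o(1))L$ if a stable arm exists, and is $O(1)$ otherwise.

In each of the next two cases we show that, for large $\ell$,

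$$\mathbb EY_\ell\le\ell^2\,\mathbb P(\mathcal G_\ell^c)+\max\{H_\ell,\ell^2\}\,\mathbb P(\mathcal V_\ell^c).\tag{18}$$

The right side is summable, because $H_\ell=O(\ell e^{2\ell/3})$. Then (17) gives $\limsup_T\mathbb ER_T/\log T\le C(\nu)$.

**Regular instances, any tolerance.** Work on $\mathcal V_\ell$, with $\ell$ so large that $8b_{\ell,\ell^2}<\Delta_{\min}$. A call to RESOLVE with $A=A^\star$ cannot fail, since all its empirical laws are within $b_{\ell,m}$ of one common law. Hence $Y_\ell=0$ on $\mathcal V_\ell\cap\mathcal G_\ell$, by Lemma A.5.

It remains to show that $Y_\ell\le\ell^2$ on all of $\mathcal V_\ell$. Suppose the call in Step 2 involves a suboptimal arm. By Lemma A.3 it also involves an optimal arm, and by (2) their laws are at distance at least $\Delta_{\min}$. At $m=\ell^2$ their empirical distance exceeds $2b_{\ell,\ell^2}$, so the call stops by then. If Step 3 is executed, it selects $A=A^\star$ and its call succeeds. Thus Step 4 is reached only when $H_\ell\le\ell^2$. This proves (18).

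**Instances with a stable arm, slow tolerance.** Suppose $\tau_\ell\ge\ell^{-1/3}$. Then $H_\ell=O(\ell^{5/3})$, so $Y_\ell\le\ell^2$ always holds for large $\ell$. On $\mathcal V_\ell\cap\mathcal G_\ell$, Step 2 calls RESOLVE$(i,A^\star)$ with $i$ stable. At $m=\ell^2$,

$$u_i(\widehat\nu^{\,m},A^\star)+4b_{\ell,m}\le8b_{\ell,m}=O(\ell^{-1/2}),$$

which is below $\tau_\ell$ for large $\ell$. The call succeeds before it can fail, so $Y_\ell=0$. Again (18) follows.

**Instances with no stable arm, slow tolerance.** For large $\ell$, Step 3 is skipped, and on $\mathcal G_\ell$ there is no candidate. Thus $Y_\ell\le H_\ell+\ell^2\mathbf 1_{\mathcal G_\ell^c}$. By (17),

$$\mathbb ER_T\le KH_L+O(\sqrt L)=O(\tau_L^{-2}\log T).$$

**The limits.** The regular case shows that RANK-EL is consistent for every allowed tolerance sequence. Theorem 6.2 supplies the matching lower limit in every case, including $C(\nu)=\infty$. □

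### A.8 Proof of Theorem 6.5

**(a)** Stable arms share one law, so an instance that is not regular has an optimal arm $k$ that is not stable. Then $C_k(\nu)=\infty$.

At horizon $T$, promote $k$ with $\theta=T^{-a/3}$ to obtain $\lambda$. Every other arm has gap at least $\theta^2/(2K)$ in $\lambda$. For $E=\{N_k(T)\le T^{a/4}\}$, the worst-case guarantee and Markov's inequality give $\mathbb P_\lambda(E)=O(T^{-a/3})$.

The event $E$ is determined by the first $\lfloor T^{a/4}\rfloor$ rewards of arm $k$, the other reward streams, and the policy's randomization. These can be coupled to agree under $\nu$ and $\lambda$ except with probability $\theta T^{a/4}\to0$. Hence $\mathbb P_\nu(E)\to0$. Applying (15) with $i=k$ and $q=a/4$ shows that $\mathbb P_\nu(R_T\le c\log T)\to0$ for every $c>0$.

**(b)** Take $\epsilon=24B/T\le1/8$ in (1), and let $E=\{N_1(T)\ge T/2\}$. In $\nu^\epsilon$, arm 1 has gap $\epsilon/3$. In $\nu^{-\epsilon}$, both other arms have gap at least $\epsilon/3$. Markov's inequality gives $\mathbb P_{\nu^\epsilon}(E)\le1/4$ and $\mathbb P_{\nu^{-\epsilon}}(E)\ge3/4$. One of these differs from $\mathbb P_{\nu^0}(E)$ by at least $1/4$.

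The instances differ only at arm 3, where

$$\mathrm{KL}(\nu_3^0,\nu_3^{\pm\epsilon})=-\tfrac14\log(1-16\epsilon^2)\le8\epsilon^2.$$

The chain rule and Pinsker's inequality yield $8\epsilon^2\,\mathbb E_{\nu^0}N_3(T)\ge1/8$. Since $\Delta_3(\nu^0)=1/4$, the expected regret is at least $1/(256\epsilon^2)=(T/(384B))^2$. □

## B STOCHASTICALLY ORDERED INSTANCES

*Proof of Proposition 6.6.* Let arm $i$ dominate all the others. Then $0\le h_{ik}\le1$ for every $k$, and $i$ is optimal by (2).

Write $\overline F_j(x)=\nu_j([x,\infty))$. If $\nu_k\ne\nu_i$, choose $x$ with $\overline F_i(x)>c:=\overline F_k(x)$. Since $\nu_i\{\overline F_i\le c\}\le c$, the set $\{z\ge x:\overline F_i(z)>c\}$ has positive $\nu_i$-mass. On this set $h_{ik}>0$, so $\Delta_k>0$ by (2). The instance is therefore regular.

Now repeat the argument for (9) with $\kappa=4/\Delta_{\min}$. Since $h_{ik}$ takes values in $[0,1]$, data processing bounds $\mathrm{KL}(G,G')$ below by the Bernoulli divergence between the two integrals in (13). The inequality $\mathrm{kl}(p,q)\ge(p-q)^2/(2p)$ for $q\le p$ then gives, when $y<1$,

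$$\mathrm{KL}(G,G')\ge(1-y)^2\Delta_k/2.$$

The right side of (14) is again at least $2y^2+2(1-y)^2\ge1$. Hence

$$C(\nu)\le\sum_{j\in S}\frac1{\Delta_j}+\frac{4\overline\Delta}{\Delta_{\min}}.$$

The average score equals $\mathbb P(X\ge X')\ge1/2$ for independent $X,X'\sim G$. So $\overline\Delta\le1/2$, and the last term is at most $2/\Delta_{\min}\le2\sum_{j\in S}1/\Delta_j$. □
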